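\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}

\title{Characterizing the Possible Shapes of the Accuracy-Fairness Pareto Frontier: At Most Two Sharp Declines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy-fairness Pareto frontier (FairFrontier) is known to be concave, but concavity does not tell us which curves actually occur. We study this question for Equalized Odds. We prove an inequality that every FairFrontier satisfies and many concave curves violate, and we construct distributions with a prescribed frontier. There are three main findings. (1) With two groups, every frontier splits into two arcs on which an explicit tangent ratio is at least $\sqrt2-1$. Conversely, under a size condition, every curve that splits into two arcs of ratio at least $1$ is a frontier. Both constants are optimal. (2) Accuracy can decline sharply at two scales of unfairness, and never at three. For balanced data, we determine exactly which discontinuous curves are limits of frontiers. (3) With $k$ groups, the number of arcs is $2(k-1)$, with constants independent of $k$.
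\end{abstract}

\section{Introduction}

Fairness requirements on automated decisions usually come with a tolerance, and whoever sets that tolerance needs to know how much accuracy is lost by tightening it. The FairFrontier records this loss. It varies with the data distribution, which raises a basic question: \textit{Which curves are the FairFrontier of some distribution?}

Tang, Cheng, Liu and Du \cite{tang} sort the candidates into four shapes according to their discontinuities. Their central result (Theorem 2 of \cite{tang}) bounds the accuracy of a classifier that over-pursues fairness, under assumptions on the group-wise optimal classifiers and the signs of the rate gaps. They infer that accuracy may decline sharply. A separate line of work shows that the frontier over all randomized classifiers is concave \cite{menon,wang,zeng}. These results do not determine how often a sharp decline can happen, or what the rest of the curve can look like when it does. Concavity alone allows any number of declines, at scales as far apart as we please.

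We show that the possible shapes are much more restricted, with no assumption on the optimal classifiers. Our contributions are the following.
\begin{itemize}
\item \textbf{The Ideal Setting.} When the features determine the sensitive attribute, the slope of the frontier is bounded. We realize an explicit family of curves (Theorem \ref{ideal}).
\item \textbf{The Practical Setting.} For arbitrary features, we give a necessary and a sufficient condition of the same form, each with the best constant (Theorem \ref{main}). We then replace the conditional bound of \cite{tang} by an exact description of the limiting curves with a sharp decline (Theorem \ref{jump}).
\item \textbf{Beyond Two Groups.} Each further group allows exactly two more arcs (Theorem \ref{groups}).
\end{itemize}

\section{Preliminary}

\noindent\textbf{Notation.} The label is $Y\in\{0,1\}$ and the sensitive attribute is $A\in\{0,\dots,k-1\}$, with $k=2$ unless stated otherwise. Let $p_{ay}=\mathbb P(A=a,Y=y)>0$, $\pi_y=\sum_ap_{ay}$, and $\kappa=4\max_{a,y}(\pi_y-p_{ay})$. The data are \emph{balanced} if every $p_{ay}$ is $1/4$, in which case $\kappa=1$. Given $A=a$ and $Y=y$, the features $X$ have a density $f_{ay}$ with respect to an atomless $\sigma$-finite measure. A classifier is a measurable function $h$ of $X$ with values in $[-1,1]$. It predicts $1$ with probability $(1+h)/2$.

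\medskip\noindent\textbf{Fairness Metric.} As in \cite{tang}, the violation of Equalized Odds \cite{hardt} is
\[
F_U(h)=\tfrac12|\mathrm{TPR}_1-\mathrm{TPR}_0|+\tfrac12|\mathrm{TNR}_1-\mathrm{TNR}_0|,
\]
where $\mathrm{TPR}_a$ and $\mathrm{TNR}_a$ are the true positive and true negative rates of group $a$.

\medskip\noindent\textbf{Accuracy Metric.} We put $Acc(h)=\mathbb P(\hat Y=Y)$ and work with $2Acc(h)-1$, which is zero for a coin toss.

\medskip\noindent\textbf{FairFrontier.} The frontier of a distribution is the function
\[
\f(\e)=\max\{2Acc(h)-1:F_U(h)\le\e\},\qquad \e\ge0.
\]
A \emph{curve} is a concave, nondecreasing, Lipschitz, eventually constant function $\f:[0,\infty)\to[0,\infty)$. We write $\f^*$ for its maximum, $\e^*=\inf\{\e>0:\f(\e)=\f^*\}$, and $\f'$ for its right derivative. The tangent at $u$ has intercept $N(u)=\f(u)-u\f'(u)$. This is nondecreasing in $u$, and $\f(0)\le N(u)\le\f(u)$.

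\section{The FairFrontier in an Ideal Setting}

We first record a fact that holds in every setting. It is the known concavity combined with Lyapunov's theorem, and we do not claim it as new. All proofs are in the Appendix.

\begin{lemma}\label{cont}
Every FairFrontier is a curve, and each of its values is attained by a deterministic classifier. Moreover $\f(0)\ge|\pi_1-\pi_0|$. For balanced data, $\f^*+\e^*\le1$.
\end{lemma}

Thus no literal jump occurs when all classifiers are allowed. (The jump in the numerical example of \cite{tang} is computed over classifiers with connected decision regions.) A sharp decline must instead mean a substantial loss of accuracy over a very short range of $\e$. In the \emph{ideal setting}, where $A$ is a function of $X$, even this is impossible.

\begin{theorem}\label{ideal}
In the ideal setting:
\begin{enumerate}
\item[(a)] Every frontier has $\f'(0)\le\kappa$.
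\item[(b)] Every curve with $\f'(0)\le\f(0)$ and $\f^*+\e^*\le1$ is the frontier of a balanced distribution.
\item[(c)] If a balanced frontier is affine on $[0,\e^*]$, then $\f'(0)\le\f(0)$ or $\f'(0)=1$.
\end{enumerate}
\end{theorem}

Part (a) follows from the post-processing geometry of \cite{hardt}. By part (c), the hypothesis of (b) cannot be weakened to $\f'(0)\le c\f(0)$ for any $c>1$.

\section{The FairFrontier in a Practical Setting}

We now let $X$ carry any amount of information about $A$.

\subsection{The Possible Shapes}

Reversing the predictions of a classifier negates both $2Acc-1$ and the signed gaps between groups. This suggests comparing the tangent at $u$ with the mirror point $(-v,-\f(v))$.

\begin{definition}[Tangent ratio]
For a curve $\f$ and $0\le u<v\le\e^*$, let
\[
r(u,v)=\frac{N(u)+\f(v)}{v\,\f'(u)},
\]
and put $r(u,u)=\infty$. The class $\mathcal C(d,\theta)$ consists of the curves that have a partition $0=\sigma_0\le\dots\le\sigma_d=\e^*$ with $r(\sigma_{j-1},\sigma_j)\ge\theta$ for every $j$.
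\end{definition}

We have $r(u,v)\ge1$ exactly when the mirror point lies on or below the tangent. This is the case whenever $\f$ is affine on $[u,v]$. Rescaling either axis leaves the ratios unchanged, so $\mathcal C(d,\theta)$ describes shape only. The scale enters through the \emph{size condition}
\begin{equation}\label{size}
\f(0)\ge|\pi_1-\pi_0|,\qquad \f^*+\kappa(\sigma_1+\dots+\sigma_d)\le1 .
\end{equation}
The first inequality is necessary. If $\f^*<1$, the second holds after compressing the $\e$-axis.

\begin{theorem}\label{main}
Fix any probabilities $(p_{ay})$ for two groups.
\begin{enumerate}
\item[(a)] Every FairFrontier satisfies
\begin{equation}\label{three}
\bigl(1+r(0,\e)\bigr)\bigl(1+r(\e,\e^*)\bigr)\ge2\qquad\text{for all }0<\e<\e^*.
\end{equation}
It belongs to $\mathcal C(2,\sqrt2-1)$ and to $\mathcal C(4,1)$.
\item[(b)] Every curve in $\mathcal C(2,1)$ whose partition satisfies \eqref{size} is the FairFrontier of a distribution with these probabilities.
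\item[(c)] Part (a) is false with any constant larger than $\sqrt2-1$. Part (b) is false with $\mathcal C(2,\theta)$ for any $\theta<1$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch}: A small ratio $r(u,v)$ forces the Lagrange multiplier at $u$ to be nearly orthogonal to the vector of gaps at $v$. The gaps lie in a plane, where this cannot happen twice in succession. For the converse, we realize each arc with one gap and join the arcs on a product space.

\subsection{The Sharp Declines in Accuracy}

For $0<\gamma\le1$, say that $\f$ has a \emph{$\gamma$-decline at $\e$} if $\e\f'(\e)\ge\gamma$. Halving the tolerance $\e$ then costs at least $\gamma/4$ in accuracy. A concave curve with values in $[0,1]$ can have on the order of $1/\gamma$ such declines at arbitrarily separated scales. A frontier cannot.

\begin{corollary}\label{two}
The points at which a FairFrontier has a $\gamma$-decline can be covered by two intervals of the form $[u,5u/\gamma]$.
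\end{corollary}

An arbitrarily sharp decline appears as a discontinuity in a limit of frontiers. The next theorem lists all such limits.

\begin{theorem}\label{jump}
A discontinuous function $\f:[0,\infty)\to\mathbb R$ is a pointwise limit of FairFrontiers of balanced distributions if and only if:
\begin{enumerate}
\item[(i)] $\f$ is nonnegative, nondecreasing, concave, and constant on $[1,\infty)$;
\item[(ii)] $\f^*+\e^*\le1$;
\item[(iii)] $\e^*\,\f'(0+)\le\f(0+)+\f^*$.
\end{enumerate}
Conditions (i) and (iii) are also necessary without balance.
\end{theorem}

The jump is located at complete fairness, and it can take accuracy all the way from $1$ to $1/2$. Condition (iii) says that a jump of any height uses up one of the two arcs, so the rest of the curve must lie in $\mathcal C(1,1)$.

\section{Beyond Two Groups}

For $k\ge2$ groups, let $F_U$ be the largest two-group unfairness over all pairs of groups, and put $d=2(k-1)$.

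\begin{theorem}\label{groups}
Fix any probabilities $(p_{ay})$.
\begin{enumerate}
\item[(a)] Every FairFrontier belongs to $\mathcal C(d,1/9)$.
\item[(b)] Every curve in $\mathcal C(d,2)$ whose partition satisfies \eqref{size} is a FairFrontier.
\item[(c)] For every $\theta>0$, some FairFrontier lies outside $\mathcal C(d-1,\theta)$.
\end{enumerate}
\end{theorem}

The proof of (a) applies whenever unfairness is a norm of $d$ gaps that are linear in $h$. It therefore also covers other weights on the two rates, demographic parity, and equal opportunity, each with its own $d$.

\section{Numerical Examples}

The data in these examples are balanced, and each curve is constant after the last point listed.

\subsection{Example 1. Two Sharp Declines}
\textbf{Setting:} Let $\f$ be piecewise affine through $(0,0)$, $(10^{-6},0.4)$ and $(10^{-2},0.8)$.

It has two affine arcs and satisfies \eqref{size}, so it is a frontier. Accuracy falls from $0.9$ to $0.7$, and then to $0.5$ over a range about $10^4$ times shorter.

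\subsection{Example 2. Three Sharp Declines}
\textbf{Setting:} Let $\f$ be piecewise affine through $(0,0.2)$, $(10^{-6},0.4)$, $(10^{-4},0.6)$ and $(10^{-2},0.8)$.

This curve meets both numerical bounds of Lemma \ref{cont}. At $\e=5\cdot10^{-5}$, however, $r(0,\e)\le0.08$ and $r(\e,\e^*)\le0.06$. By \eqref{three}, no two-group distribution has this frontier.

\subsection{Example 3. What May Follow a Jump}
\textbf{Setting:} For $q\ge1$, let $\f(0)=0$ and $\f(\e)=0.8-0.2(1-10\e)^q$ on $(0,0.1]$.

Condition (iii) reads $0.2q\le1.4$. So $\f$ is a limit of frontiers exactly when $q\le7$.

\section{Related Work}

\textbf{The Frontier of a Given Distribution.} Menon and Williamson \cite{menon} and Zeng et al.\ \cite{zeng} derive fair Bayes-optimal classifiers and prove that the optimal error is convex in the tolerance. Wang et al.\ \cite{wang} express the frontier as a convex program through Blackwell's comparison of experiments. Liang et al.\ \cite{liang} relate the frontier of group errors to properties of the inputs. More recently, Wilms and Heitz \cite{wilms} describe the optimal rules for one fairness score, and Xu \cite{xu} studies a concave frontier based on conditional mutual information. Sharma et al.\ \cite{sharma} bound the multipliers of group-aware demographic parity and equal opportunity, in analogy with Theorem \ref{ideal}(a). All of these works start from a distribution, whereas we start from a curve.

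\medskip\noindent\textbf{The Shape of the Frontier.} The question and the two settings come from \cite{tang}. The closest geometric result is that of Pinz\'on et al.\ \cite{pinzon}: for finite data, the attainable pairs of error and opportunity difference form a centrally symmetric convex polygon. We use the same symmetry. Our construction of a single arc adapts the classical representation of a symmetric planar convex body as an integral of segments \cite{bolker}. To our knowledge, inequality \eqref{three}, the bound on the number of arcs, and the realization theorems are new.

\section{Conclusions and Future Work}

The number of fairness constraints limits the number of scales at which accuracy can be lost. For two groups, we found the best constants in the necessary and sufficient two-arc conditions, and all discontinuous limits of balanced frontiers.

Theorem \ref{main} is not an equivalence. By part (c), no class $\mathcal C(2,\theta)$ is exactly the set of possible shapes, so an exact test would need finer information. We also do not claim that \eqref{size}, the number four in $\mathcal C(4,1)$, or the constants $1/9$ and $2$ in Theorem \ref{groups} are optimal.

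\appendix
\section{Appendix}

We first describe the optimal classifiers and give two constructions. We then prove the results of the main text in order.

\subsection{Optimal classifiers and constructions}

\subsubsection{Linear form of the problem}\label{linear}

A \emph{system} consists of integrable functions $S$ and $W=(W_1,\dots,W_d)$ on an atomless $\sigma$-finite measure space. Its \emph{body} is
\[
K=\Bigl\{\Bigl(\int hS,\int hW\Bigr):|h|\le1\Bigr\}\subset\mathbb R\times\mathbb R^d .
\]
Clearly $K=-K$. Lyapunov's theorem (see \cite{dww}) states that $K$ is compact and convex, and that each of its points is attained by some $h$ with values in $\{-1,1\}$. Given a norm on $\mathbb R^d$, the frontier of the system is $\f(\e)=\max\{s:(s,\xi)\in K,\ \|\xi\|\le\e\}$.

This frontier is a curve with $\f^*=\int|S|$. Only the Lipschitz property needs proof. The projection of $K$ to $\mathbb R^d$ is symmetric and convex, so it contains a ball of some radius $\rho>0$ about $0$ in its linear span. Given $(s,\xi)\in K$ with $\xi\ne0$, take $(s',-\rho\xi/\|\xi\|)\in K$, where $s'\ge-\f^*$. Mixing the two points in the proportion $\rho:\|\xi\|$ cancels the gaps. Hence $s\le\f(0)+\|\xi\|(\f(0)+\f^*)/\rho$, and concavity gives the Lipschitz property.

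For a distribution, put $D_{ay}=f_{ay}-f_{0y}$ and
\begin{equation}\label{sys}
S=\sum_a(p_{a1}f_{a1}-p_{a0}f_{a0}),\qquad W_{a\pm}=\tfrac14(D_{a1}\pm D_{a0})\quad(1\le a<k).
\end{equation}
Then $\int hS=2Acc(h)-1$. Writing $\xi=\int hW$ and $\xi_{0\pm}=0$, we have
\[
F_U(h)=\max_{a,b,\pm}|\xi_{a\pm}-\xi_{b\pm}|.
\]
This is a norm of $\xi$ and is at least $\|\xi\|_\infty$. It equals $\|\xi\|_\infty$ if $k=2$, or if all coordinates of $\xi$ are nonnegative.

We will twice use the Neyman--Pearson argument in the following form. Suppose that $t\ge0$, $|g_0|=1$ and $g_0(U-tV)\ge0$. Then for all $|g|\le1$,
\begin{equation}\label{np}
\int gV\le\int g_0V\quad\Longrightarrow\quad\int gU\le\int g_0U,
\end{equation}
because $\int g(U-tV)\le\int g_0(U-tV)$.

\subsubsection{Tangent ratios and multipliers}

By concavity, $r(u,v)$ is nondecreasing in $u$ and nonincreasing in $v$. For $u<v$ it is right-continuous in $u$ and continuous in $v$. Together with monotonicity, this makes $r$ upper semicontinuous. Since $\f(v)=N(u)+v\f'(u)+o(v-u)$, we have $\liminf_{v\downarrow u}r(u,v)\ge1$. Finally, for $u<v<w$,
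\begin{equation}\label{sub}
\frac{r(u,v)\,r(v,w)}{r(u,w)}=\frac{N(u)+\f(v)}{v\f'(v)}\cdot\frac{N(v)+\f(w)}{N(u)+\f(w)}\ge1 .
\end{equation}

\begin{lemma}\label{chain}
If $0<\theta<1$ and a curve is not in $\mathcal C(d,\theta)$, there are $0=\e_0<\dots<\e_d=\e^*$ with $r(\e_{j-1},\e_j)\le\theta$ for all $j$, and with strict inequality for $j=d$.
\end{lemma}
\begin{proof}
Here $\e^*>0$. Suppose that $j\le d$ and that $\e_0<\dots<\e_{j-1}<\e^*$ have been chosen with consecutive ratios equal to $\theta$. Then $r(\e_{j-1},\e^*)<\theta$, since otherwise repeating $\e^*$ would complete a partition for $\mathcal C(d,\theta)$. If $j=d$, we are done. Otherwise the intermediate value theorem gives $\e_j\in(\e_{j-1},\e^*)$ with $r(\e_{j-1},\e_j)=\theta$.
\end{proof}

\begin{lemma}\label{dual}
Let $\f$ be the frontier of a system. There are unit vectors $z_v$ for $0<v\le\e^*$, and vectors $m_u$ of dual norm $1$ for $0\le u<\e^*$, such that $(\f(v),vz_v)\in K$ and
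\begin{equation}\label{slab}
|s-\f'(u)\,m_u\cdot\xi|\le N(u)\qquad\text{for all }(s,\xi)\in K.
\end{equation}
They satisfy $m_u\cdot z_u=1$ for $0<u<\e^*$, and $0\le m_u\cdot z_v\le r(u,v)$ for $u<v$.
\end{lemma}
\begin{proof}
Since $\f$ is strictly increasing on $[0,\e^*]$, an optimal point at tolerance $v$ has $\|\xi\|=v$. This defines $z_v$. Let $t=\f'(u)>0$. By the minimax theorem,
\[
N(u)=\max_K(s-t\|\xi\|)=\min_{\|m\|_*\le1}\max_K(s-t\,m\cdot\xi).
\]
Let $m_u$ be a minimizer. Then \eqref{slab} follows from $K=-K$. For $\e>u$ we get
\[
\f(\e)\le N(u)+t\|m_u\|_*\e\le\f(u)+t\|m_u\|_*(\e-u),
\]
which forces $\|m_u\|_*=1$. Evaluating \eqref{slab} at $(\f(v),vz_v)$ gives
\begin{equation}\label{both}
\f(v)-N(u)\le tv\,m_u\cdot z_v\le\f(v)+N(u).
\end{equation}
The left side is nonnegative for $v>u$, and it equals $tu$ for $v=u$.
\end{proof}

\subsubsection{From a curve to a system}

\begin{lemma}\label{build}
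Let $\f$ be a curve, and let $0=\sigma_0\le\dots\le\sigma_d=\e^*$ satisfy
\begin{equation}\label{arc}
\f(\sigma_j)-\sigma_j\f'(\sigma_{j-1})\ge-N(\sigma_{j-1})\qquad(1\le j\le d),
\end{equation}
that is, $r(\sigma_{j-1},\sigma_j)\ge1$. Then $\f$ is the frontier, for $\|\cdot\|_\infty$, of a system with $\int|W_j|\le\sigma_j$. If every left side of \eqref{arc} is nonnegative, then at every tolerance some optimal point has $\xi\ge0$.
\end{lemma}
\begin{proof}
We use induction on $d$. If $\e^*=0$, which includes $d=0$, take $S=\f^*$ and $W=0$ on a unit interval. Otherwise put
\[
\sigma=\sigma_{d-1},\qquad\tau=\f'(\sigma),\qquad n=N(\sigma).
\]
If $n=0$, then $\f(\e)\le\tau\e$ for all $\e$, while \eqref{arc} gives $\f^*\ge\tau\e^*$. By concavity, $\f(\e)=\tau\e$ on $[0,\e^*]$. We then take $(S,W_d)=(\tau\e^*,\e^*)$ on a unit interval, with the other $W_j$ zero. From now on, $n>0$.

\textbf{Step 1: The last arc.} Take the disjoint union of $I=[\sigma,\e^*]$ and two unit intervals $C$ and $E$, with Lebesgue measure. Put $c=(n+\f^*-\tau\e^*)/2$, which is nonnegative by \eqref{arc}, and $e=(\sigma+\e^*)/2$. Define
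\[
(U,V)=(\f'/2,\,1/2)\text{ on }I,\qquad(c,0)\text{ on }C,\qquad(\tau e,e)\text{ on }E.
\]
Then $\int U=\f^*$ and $\int V=\e^*$. For $\sigma\le\e\le\e^*$, let $g_\e=-1$ on $(\e,\e^*]\subset I$ and $g_\e=1$ elsewhere. We have
\[
\int g_\e U=\f(\e),\qquad\int g_\e V=\e,\qquad g_\e\bigl(U-\f'(\e)V\bigr)\ge0.
\]
Thus, by \eqref{np} and $\int|U|=\f^*$,
\begin{equation}\label{last}
|g|\le1,\quad\e\ge\sigma,\quad\int gV\le\e\quad\Longrightarrow\quad\int gU\le\f(\e).
\end{equation}
The function $R=U-\tau V$ vanishes on $E$, and $\int|R|=\int g_\sigma R=n$.

\textbf{Step 2: The earlier arcs.} Let $\psi(\e)=\f(\e\wedge\sigma)-\tau(\e\wedge\sigma)$. This is a curve with maximum $n$, first reached at some $\tilde\e\le\sigma$. For $u<\tilde\e$, the tangents to $\psi$ and $\f$ at $u$ have the same intercept. Also, for $u\le v\le\sigma$,
\[
\psi(v)-v\psi'(u)=\f(v)-v\f'(u),
\]
and this is nonincreasing in $v$. So $\psi$, with the partition $(\sigma_j\wedge\tilde\e)_{j<d}$, inherits \eqref{arc}. It also inherits the extra hypothesis when $\f$ has it. By induction, $\psi$ is the frontier of a system $(\tilde S,\tilde W_1,\dots,\tilde W_{d-1})$ on a space $\tilde\Omega$, with $\int|\tilde S|=n$. Let $\tilde h_\e$ be optimal for it at tolerance $\e$, chosen with nonnegative gaps under the extra hypothesis.

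\textbf{Step 3: Joining the arcs.} Our space is the disjoint union of $(I\cup C)\times\tilde\Omega$ and $E$. On the product, put
\[
S=\frac{U\otimes\tilde S}{n},\qquad W_d=\frac{V\otimes\tilde S}{n},\qquad W_j=\frac{R\otimes\tilde W_j}{n}\quad(j<d).
\]
On $E$, put $(S,W_d)=(U,V)$ and $W_j=0$ for $j<d$. Then $\int|W_d|=\e^*$, and $\int|W_j|=\int|\tilde W_j|\le\sigma_j$ for $j<d$.

\textbf{Step 4: Upper bound.} Let $h$ give a point $(s,\xi)$ with $\|\xi\|_\infty\le\e$.

If $\e\ge\sigma$, put $g(b)=n^{-1}\int h(b,\omega)\tilde S(\omega)\,d\omega$ on $I\cup C$, and $g=h$ on $E$. Then $|g|\le1$ and $(s,\xi_d)=(\int gU,\int gV)$. So $s\le\f(\e)$ by \eqref{last}.

If $\e\le\sigma$, put $\tilde g(\omega)=n^{-1}\int_{I\cup C}h(b,\omega)R(b)\,db$. Then $|\tilde g|\le1$, $s-\tau\xi_d=\int\tilde g\tilde S$, and $\xi_j=\int\tilde g\tilde W_j$ for $j<d$. So $s\le\psi(\e)+\tau\e=\f(\e)$.

\textbf{Step 5: Attainment.} For $\sigma\le\e\le\e^*$, take $h=g_\e\otimes\tilde h_\sigma$ on the product and $h=1$ on $E$. Then $s=\f(\e)$, $\xi_d=\e$, and
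\[
\xi_j=\lambda\int\tilde h_\sigma\tilde W_j\quad(j<d),\qquad\lambda=\frac1n\int g_\e R=\frac{\f(\e)-\tau\e}{n}\in[-1,1].
\]
Hence $|\xi_j|\le\sigma\le\e$. Under the extra hypothesis, $n\lambda\ge\f^*-\tau\e^*\ge0$, so $\xi\ge0$.

For $\e<\sigma$, take $h=g_\sigma\otimes\tilde h_\e$ on the product. On $E$, let $h$ be the constant
\[
h_E=\frac{2\e+(\e^*-\sigma)\psi(\e)/n}{\e^*+\sigma}\in[0,1].
\]
Then $\xi_j=\int\tilde h_\e\tilde W_j$ for $j<d$, and $\xi_d=-(\e^*-\sigma)\psi(\e)/(2n)+eh_E=\e$. Finally, $s=\psi(\e)+\tau\xi_d=\f(\e)$.
\end{proof}

\subsubsection{From a system to a distribution}

\begin{lemma}\label{embed}
Let $d=2(k-1)$. Suppose that a system has $\f(0)\ge|\pi_1-\pi_0|$ and $\f^*+\kappa\sum_j\int|W_j|\le1$. Then its body is the body of the system \eqref{sys} for some distribution with probabilities $(p_{ay})$.
\end{lemma}
\begin{proof}
By symmetry and convexity of $K$, some $h_0$ has $\int h_0S=\pi_1-\pi_0$ and $\int h_0W=0$. Replace the space by two copies, carrying $\frac{1+h_0}2(S,W)$ and $-\frac{1-h_0}2(S,W)$. Add a unit interval carrying zero. The support function $\lambda\mapsto\int|\lambda\cdot(S,W)|$ of $K$ is unchanged, and hence so are $K$ and the $L^1$ norms. Now $\int S=\pi_1-\pi_0$ and $\int W=0$.

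Label the coordinates of $W$ as $W_{a\pm}$. Put $D_{a1}=2(W_{a+}+W_{a-})$, $D_{a0}=2(W_{a+}-W_{a-})$ and $D_{0y}=0$. Using the extra interval, choose a function $B\ge\frac\kappa2\sum_j|W_j|$ with $\int B=(1-\f^*)/2$. Then $M_1=S^++B$ and $M_0=S^-+B$ have integrals $\pi_1$ and $\pi_0$. Define
\[
f_{ay}=\frac1{\pi_y}\Bigl(M_y+\sum_bp_{by}(D_{ay}-D_{by})\Bigr).
\]
In the sum, each $D_{by}$ has a total coefficient of modulus at most $\pi_y-p_{ay}\le\kappa/4$. The modulus of the sum is therefore at most $\frac\kappa4\sum_b|D_{by}|\le B$. So $f_{ay}\ge0$, and $\int f_{ay}=1$. Since $f_{ay}-f_{0y}=D_{ay}$ and $\sum_ap_{ay}f_{ay}=M_y$, formula \eqref{sys} returns $(S,W)$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Lemma \ref{cont}}
The first statement was shown in Section \ref{linear}. Constant classifiers are fair, so $\f(0)\ge|\pi_1-\pi_0|$. For balanced data, $1-Acc$ is the mean of the four error rates, which is at least $F_U/2$. An optimal classifier at tolerance $\e^*$ has $F_U=\e^*$, so $\f^*+\e^*\le1$. \qed

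\subsubsection{Proof of Theorem \ref{ideal}}
(a) Given $h$, let $T_1=\min_a\mathrm{TPR}_a$ and $T_0=\min_a\mathrm{TNR}_a$. If $T_1+T_0\ge1$, then for each $a$ the point $(T_1,T_0)$ lies in the triangle with vertices $(1,0)$, $(0,1)$ and $(\mathrm{TPR}_a,\mathrm{TNR}_a)$. Mixing $h$ with constants within each group therefore attains these rates in both groups. If $T_1+T_0<1$, the constant classifier with rates $(T_1,1-T_1)$ does at least as well. In both cases we obtain a fair classifier and lose at most $2F_U(h)\max p_{ay}=\kappa F_U(h)/2$ in accuracy. So $\f(\e)\le\f(0)+\kappa\e$.

(b) On the disjoint union of $[0,\e^*]$ and two unit intervals, let $2(U,V)$ equal
\[
(\f',1),\qquad(\f(0),1),\qquad(-\f^*,1-\e^*),
\]
respectively. Then $|U|\le V$, $\int U=0$ and $\int V=1$. Give each group its own copy of this space, with $f_{ay}=V+U$ if $a=y$ and $f_{ay}=V-U$ otherwise. Let $h_a$ be the restriction of $h$ to copy $a$, and let $g=(h_1-h_0)/2$. Then
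\[
s=\int gU,\qquad\xi_{1+}=\int gV,\qquad\xi_{1-}=\tfrac12\int(h_1+h_0)U.
\]
Taking $h_0=-h_1$ makes $\xi_{1-}=0$, so the frontier is $\max\{\int gU:|g|\le1,\ |\int gV|\le\e\}$. For $\e\le\e^*$, let $g_\e=1$ on $[0,\e]$ and on the first unit interval, and let $g_\e=-1$ elsewhere. Then $\int g_\e U=\f(\e)$ and $\int g_\e V=\e$. Since $\f'(\e)\le\f(0)$, we also have $g_\e(U-\f'(\e)V)\ge0$. Now apply \eqref{np} and $\int|U|=\f^*$.

(c) Assume $\e^*>0$, and put $t=\f'(0)$ and $J_a=\mathrm{TPR}_a+\mathrm{TNR}_a-1$. Then $s=(J_0+J_1)/2$ and $\xi_{1-}=(J_1-J_0)/2$. Consider the point $(\f^*,\xi)$ with $\xi=\e^*z_{\e^*}$. Because the groups can be treated separately, a classifier attaining it maximizes both $J_0$ and $J_1$.

If $|\xi_{1-}|=\e^*$, the smaller of these two maxima is $\f^*-\e^*$. Fair classifiers have $J_0=J_1$, so $\f(0)\le\f^*-\e^*$. Thus $t\ge1$, and $t=1$ by (a).

Otherwise $|\xi_{1-}|<\e^*$. Since $\f$ is affine, \eqref{both} gives $m_0\cdot z_{\e^*}=1$. So $m_0$ is supported on the coordinate $1+$. The classifier $h=2A-1$ has $s=0$ and $\xi_{1+}=1$, and \eqref{slab} yields $t\le\f(0)$. \qed

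\subsubsection{Proof of Theorem \ref{main}}
Here the norm is $\|\cdot\|_\infty$ on $\mathbb R^2$, and its dual is $\|\cdot\|_1$.

\textbf{Step 1: Inequality \eqref{three}.} Put $r_0=r(0,\e)$ and $r_1=r(\e,\e^*)$. We may assume that both are below $1$. By Lemma \ref{dual} and \eqref{sub},
\[
c_0=m_0\cdot z_\e\in[0,r_0],\qquad c_1=m_\e\cdot z_{\e^*}\in[0,r_1],\qquad c_2=m_0\cdot z_{\e^*}\in[0,r_0r_1].
\]
Let $m=m_0-c_0m_\e$ and $z=z_{\e^*}-c_1z_\e$. Then
\[
m\cdot z_\e=0,\qquad m_\e\cdot z=0,\qquad|m\cdot z|=|c_2-c_0c_1|\le r_0r_1.
\]
Write $\perp$ for rotation by a right angle. We have $m=\lambda z_\e^\perp$ and $z=\mu m_\e^\perp$, where
\[
|\lambda|=\frac{\|m\|_1}{\|z_\e\|_1}\ge\frac{1-r_0}2,\qquad|\mu|=\frac{\|z\|_\infty}{\|m_\e\|_\infty}\ge1-r_1 .
\]
Since $z_\e^\perp\cdot m_\e^\perp=1$, we have $m\cdot z=\lambda\mu$. Hence $(1-r_0)(1-r_1)\le2r_0r_1$, which is \eqref{three}. Lemma \ref{chain} now gives $\f\in\mathcal C(2,\sqrt2-1)$.

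\textbf{Step 2: Four arcs.} Suppose that $\f\notin\mathcal C(4,\theta)$ for some $0<\theta<1$. Take the five points of Lemma \ref{chain}, and index their vectors as $(m_i,z_i)$, $0\le i\le4$. Choose the two missing unit vectors $z_0$ and $m_4$ so that $m_i\cdot z_i=1$ for all $i$. Either $z_i$ is a corner of the square, or $m_i$ is a signed coordinate vector. So each pair has at least one of the four properties
\[
z_i=\pm(1,1),\qquad z_i=\pm(1,-1),\qquad m_i=\pm(1,0),\qquad m_i=\pm(0,1).
\]
Two indices $i<j$ share a property, and then $|m_i\cdot z_j|=1$. This contradicts $0\le m_i\cdot z_j\le\theta$. Letting $\theta\uparrow1$, compactness of the set of partitions and upper semicontinuity of $r$ give $\f\in\mathcal C(4,1)$.

\textbf{Step 3: Part (b).} Apply Lemma \ref{build} with $d=2$, and then Lemma \ref{embed}.

\textbf{Step 4: The constant $\sqrt2-1$.} Fix $b\in(0,1)$, and put $\alpha=(1+b)/2$, $\beta=(1-b)/2$ and $e=2/b$. For small $\eta>0$, define
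\[
\ell_0=s-\alpha\xi_1-\beta\xi_2,\qquad\ell_1=s-\eta\xi_1,\qquad\ell_2=s+\eta^2\xi_2 .
\]
Put $n_0=1$ and $n_1=1+\eta-\eta^2$. Consider the points
\[
Q_0=(1,0,0),\qquad Q_1=(1+\eta,\eta,\eta),\qquad Q_2=(n_1+\eta e,e,-e),
\]
and put $n_2=\max_i\ell_2(Q_i)=1+O(\eta)$. The identity
\begin{equation}\label{id}
(\beta-\alpha\eta+\eta^2)\,s=\eta^2\ell_0-\alpha\eta\,\ell_1+\beta\ell_2
\end{equation}
shows that the $\ell_i$ are linearly independent for small $\eta$. So $K=\{|\ell_i|\le n_i,\ i=0,1,2\}$ is a parallelepiped. It is the body of a system that is constant on each of three unit intervals.

For small $\eta$, all three $Q_i$ lie in $K$. The bounds on $\ell_0$ and $\ell_1$, together with the segments $Q_0Q_1$ and $Q_1Q_2$, give
\[
\f(\e)=\min\{1+\e,\ n_1+\eta\e\}\qquad(0\le\e\le e).
\]
By \eqref{id}, the unique maximizer of $s$ on $K$ has $(\ell_0,\ell_1,\ell_2)=(n_0,-n_1,n_2)$. At that point, as $\eta\to0$, we obtain in turn $s\to1$, $\eta\xi_1\to2$ and $\eta\xi_2\to-2\alpha/\beta$. Thus $\f^*\to1$ and $\eta\e^*\to2\alpha/\beta$. At $\e=e-\eta$,
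\[
r(0,\e)\to b,\qquad r(\e,\e^*)=\frac{n_1+\f^*}{\eta\e^*}\to\frac{1-b}{1+b}.
\]
So \eqref{three} is asymptotically an equality for every $b$. For $b=\sqrt2-1$, both limits equal $b$. Any partition into two arcs has an arc containing $[0,\e]$ or $[\e,\e^*]$. Hence, given $\theta>\sqrt2-1$, we have $\f\notin\mathcal C(2,\theta)$ for small $\eta$.

Since $\f^*/\f(0)\to1$, we can rescale $S$ so that $|\pi_1-\pi_0|\le\f(0)\le\f^*<1$. After shrinking $W$, Lemma \ref{embed} applies. Neither rescaling changes the ratios.

\textbf{Step 5: The constant $1$.} Given $0<\theta<1$, choose $c$ with $\theta<2/c<1$. Fix $\eta>0$ so small that $\rho=(2+\eta+\eta c)/c<1$. For large $L$, let
\[
\f(\e)=\min\{1-\eta+L\e,\ 1+\e,\ 1+\eta+\eta\e,\ 1+\eta+\eta c\}.
\]
Then $\e^*=c$. At the first corner $\sigma=\eta/(L-1)$ we have $r(0,\sigma)\ge1$ and $r(\sigma,c)=\rho>\theta$. So $\f\in\mathcal C(2,\theta)$. However, $r(\eta/2,c)=\rho<1$, while $r(0,\eta/2)\to0$ as $L\to\infty$. Thus \eqref{three} fails for large $L$. If $\eta$ is small enough, rescaling as in Step 4 gives \eqref{size}. \qed

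\subsubsection{Proof of Corollary \ref{two}}
The set $Z$ of $\gamma$-declines is bounded away from zero, because $\f$ is Lipschitz. Suppose that two intervals do not cover it. Let $u_1=\inf Z$ and $u_2=\inf(Z\cap(5u_1/\gamma,\infty))$. Then $Z$ has a point beyond $5u_2/\gamma$. We can therefore choose $\e_1<\e_2<\e_3$ in $Z$ with $\e_{i+1}>4.9\,\e_i/\gamma$. Since $\f\le1$,
\[
r(\e_i,\e_{i+1})\le\frac{2\e_i}{\gamma\e_{i+1}}<\frac2{4.9}<\sqrt2-1 .
\]
By monotonicity of $r$, inequality \eqref{three} fails at $\e_2$. \qed

\subsubsection{Proof of Theorem \ref{jump}}
\textbf{Necessity:} Let $\f_n\to\f$ pointwise, and write $r_n$ and $\e_n^*$ for the quantities attached to $\f_n$. Condition (i) passes to the limit. By concavity, the only discontinuity is at $0$. For each $\delta>0$ we have $\liminf_n\f_n'(0)\ge(\f(0+)-\f(0))/\delta$, so $\f_n'(0)\to\infty$. If $\e^*=0$, then (ii) and (iii) are immediate.

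Otherwise fix $0<u<v<\e^*$ with $\f$ differentiable at $u$. Bounding derivatives by difference quotients shows that $\f_n'(u)\to\f'(u)>0$. For large $n$ we have $\f_n(v)<\f_n(1)$, so $v<\e_n^*$. By \eqref{three} and monotonicity,
\[
(1+r_n(0,u))(1+r_n(u,v))\ge2 .
\]
Since $r_n(0,u)\le2/(u\f_n'(0))\to0$, we obtain
\[
v\f'(u)\le\f(u)-u\f'(u)+\f(v)\le\f(u)+\f(v).
\]
Letting $u\downarrow0$ and $v\uparrow\e^*$ gives (iii). For balanced data, Lemma \ref{cont} gives $\f_n(v)+v\le1$ for large $n$, and (ii) follows.

\textbf{Sufficiency:} Let $\psi$ agree with $\f$ on $(0,\infty)$, with $\psi(0)=\f(0+)$. By (i) and (iii), $\psi$ is a curve in $\mathcal C(1,1)$. For large $L$, put $\f_L(\e)=\min\{\psi(\e),\f(0)+L\e\}$. The two functions in the minimum cross once, at a point $\sigma_L>0$, and $\sigma_L\to0$.

If $\e^*>0$, split $\f_L$ at $\sigma_L$. The first arc is affine, and the second has ratio at least $r_\psi(0,\e^*)\ge1$. If $\e^*=0$, use the partition $(0,0,\sigma_L)$. In both cases $\f_L\in\mathcal C(2,1)$, with $\sigma_1+\sigma_2=\e^*+\sigma_L$.

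Put $\lambda=1/(1+\sigma_L)$. By (ii), the curve $\e\mapsto\lambda\f_L(\e/\lambda)$ satisfies \eqref{size} with $\kappa=1$ and $\pi_1=\pi_0$. It is a balanced frontier by Theorem \ref{main}(b), and it converges pointwise to $\f$ as $L\to\infty$. \qed

\subsubsection{Proof of Theorem \ref{groups}}
(a) Suppose that $\f\notin\mathcal C(d,1/9)$. Take the points of Lemma \ref{chain} and index their vectors as $(m_i,z_i)$, $0\le i\le d$. Choose the missing unit vectors $z_0$ and $m_d$ so that $m_i\cdot z_i=1$ for all $i$. By Lemma \ref{dual} and \eqref{sub}, $|m_i\cdot z_j|\le9^{-(j-i)}$ for $i<j$. For $i>j$ we have $|m_i\cdot z_j|\le1$.

The matrix $H_{ij}=3^{j-i}\,m_i\cdot z_j$ thus has unit diagonal, and $|H_{ij}|\le3^{-|i-j|}$. In each row, the off-diagonal moduli sum to less than $2\sum_{l\ge1}3^{-l}=1$. So $H$ is invertible. But $H$ has order $d+1$ and rank at most $d$, a contradiction.

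(b) If $r(\sigma_{j-1},\sigma_j)\ge2$, then $\sigma_j\f'(\sigma_{j-1})\le\f(\sigma_j)$. Lemma \ref{build} therefore gives a system with frontier $\f$ for $\|\cdot\|_\infty$, and with optimal points satisfying $\xi\ge0$. The norm defining $F_U$ is at least $\|\cdot\|_\infty$ and agrees with it at those points. Hence it gives the same frontier, and Lemma \ref{embed} completes the proof.

(c) Let $\sigma_j=\eta^{d-j+1}$ for $1\le j\le d$, and put
\[
\f(\e)=|\pi_1-\pi_0|+c\sum_{j=1}^d\min\{\e/\sigma_j,1\},
\]
where $c>0$ is fixed so that $\f^*<1$. The arcs are affine, so $\sigma_j\f'(\sigma_{j-1})\le\f(\sigma_j)$. For small $\eta$, condition \eqref{size} holds, and the proof of (b) shows that $\f$ is a frontier.

Put $w_0=0$ and $w_j=\sigma_j/\sqrt\eta$ for $1\le j<d$. Then $\f'(w_{j-1})\ge c/\sigma_j$, so $r(w_{j-1},w_j)\le2\sqrt\eta/c<\theta$ for small $\eta$. Let $0=v_0\le\dots\le v_{d-1}\le\e^*$ have all consecutive ratios at least $\theta$. By induction and monotonicity of $r$, we have $v_j<w_j$ for $1\le j<d$. Thus $v_{d-1}<w_{d-1}<\e^*$, and $\f\notin\mathcal C(d-1,\theta)$. \qed

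\end{document}
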